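\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\pb}{\pi_\beta}
\newcommand{\ps}{\pi^{\star}_{\beta,\sigma}}
\newcommand{\Pol}{\mathsf{P}}
\newcommand{\CR}{C_{\mathcal R}}

\title{A Short Proof of the Error Bounds for\\ Flatness-Aware Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flatness-Aware Stochastic Gradient Langevin Dynamics (fSGLD) evaluates each stochastic gradient at a randomly perturbed point. Bruno, Hwang, An, Sabanis and Lim proved a non-asymptotic Wasserstein-1 bound between its iterates and the Gibbs measure of a Hessian-trace regularized objective. We give a short, self-contained proof of this theorem that uses no stochastic calculus, reflection coupling or log-Sobolev inequality. The main observation is that the gradient step becomes a translation once the perturbed point and the data are fixed. Integration by parts then shows that one iteration with step size $\lambda$ moves the Gibbs measure of the smoothed objective by only $O(\lambda^2)$. An elementary Harris argument sums these errors. The proof keeps the original step-size range, mixing rate and order of the constants. It also improves the discretization error from $O(\lambda^{1/2})$ to $O(\lambda)$, removes one hypothesis, and gives the accompanying Wasserstein-2 and excess risk bounds.
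\end{abstract}

\section{Introduction}

A basic question about a Langevin algorithm is how far its iterates are from the intended Gibbs measure after finitely many steps. For Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT} on a nonconvex objective, the usual answer compares the algorithm with a diffusion and then appeals to the ergodicity of that diffusion \cite{RRT,Chau,Zhang}.

Bruno et al.\ \cite{Bruno} carried out this program for fSGLD, a variant of SGLD that favors flat minima. Their main result, Theorem~3.5 of \cite{Bruno}, reads
\begin{equation}\label{eq:source}
W_1(\Law(\theta_k),\ps)\le D_1e^{-\dot c\lambda k/2}\bigl(1+\E|\theta_0|^4\bigr)+(D_2+D_3)\sqrt\lambda+\underline D .
\end{equation}
Here $\theta_k$ is the $k$-th iterate and $\ps$ is a Gibbs measure that penalizes the trace of the Hessian. Their proof interpolates the algorithm in continuous time, restarts a diffusion every $\lfloor1/\lambda\rfloor$ steps, and propagates fourth moments along both processes. It goes through fifteen auxiliary statements, many adapted from \cite{Chau,Zhang}, and rests on the reflection-coupling theorem of \cite{EGZ} and a transportation inequality from \cite{BV}.

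In this work, we prove \eqref{eq:source} using only the discrete chain and one weighted total variation norm. There are three estimates. The chain forgets its initial law; one step almost preserves the Gibbs measure $\pb$ of the smoothed objective; and $\pb$ is close to $\ps$. The first combines known arguments of Hairer and Mattingly \cite{HM} and Altschuler and Chewi \cite{AC}, which we prove in full. The second is where the simplification comes from. The Gaussian perturbation in fSGLD, which enters the discretization analysis of \cite{Bruno} as extra noise, supplies the regularity that makes a comparison with the diffusion unnecessary. The tools are Taylor's formula, integration by parts and Jensen's inequality.

\section{Problem Setting and fSGLD Algorithm}

\textbf{Notation.} We write $\Law(Z)$ for the law of $Z$, $\mu(f)$ for $\int f\,\rmd\mu$, and $W_p$ for the Wasserstein distance of order $p$. For a signed measure $\nu$ on $\R^d$ and a weight $V\ge1$, set
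\[
\|\nu\|_V:=\int V\,\rmd|\nu|,\qquad w(x):=1+|x|^2,\qquad \|\nu\|:=\|\nu\|_w .
\]
Any coupling of two probability measures that leaves their common part $\mu\wedge\nu$ in place shows that
\begin{equation}\label{eq:W}
W_1(\mu,\nu)\le\|\mu-\nu\|,\qquad W_2(\mu,\nu)^2\le2\|\mu-\nu\|.
\end{equation}

\subsection{Regularized and Smoothed Objectives}

Let $u(\theta)=\E[U(\theta,X)]$, where $\theta\in\R^d$ and the data $X$ take values in $\R^{d'}$. Fix $\eta\in(0,1)$ and an inverse temperature $\beta>0$. Throughout, as in \cite{Bruno},
\[
\sigma:=\beta^{-\frac{1+\eta}{4}},\qquad \epsilon\sim\mathcal N(0,\sigma^2I_d).
\]
The Hessian-trace regularized objective, the smoothed objective and their difference are
\[
v:=u+\tfrac{\sigma^2}{2}\Delta u,\qquad g(x):=\E[u(x+\epsilon)],\qquad r:=g-v .
\]
The target is the probability measure $\ps\propto e^{-\beta v}$. We reach it through $\pb\propto e^{-\beta g}$, which is denoted by $\pi_\beta^{\mathrm{fSGLD}}$ in \cite{Bruno}.

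\subsection{fSGLD as a Markov Chain}

Let $\xi\sim\mathcal N(0,I_d)$, with $X,\epsilon,\xi$ independent. Take independent copies $(X_k,\epsilon_k,\xi_k)$ of this triple, independent also of $\theta_0$. The algorithm with step size $\lambda>0$ is
\[
\theta_{k+1}=\theta_k-\lambda\nabla_\theta U(\theta_k+\epsilon_{k+1},X_{k+1})+\sqrt{2\lambda/\beta}\,\xi_{k+1}.
\]
Its transition kernel $Q$ is given by
\[
Qf(x)=\E f\bigl(x-\lambda G(x)+\sqrt{2\lambda/\beta}\,\xi\bigr),\qquad G(x):=\nabla_\theta U(x+\epsilon,X).
\]

\subsection{Why Is the Diffusion Not Needed?}

We start from the telescoping identity
\begin{equation}\label{eq:telescope}
\Law(\theta_k)-\pb=(\Law(\theta_0)-\pb)Q^k+\sum_{j=0}^{k-1}(\pb Q-\pb)Q^j .
\end{equation}
Suppose that $Q^j$ shrinks measures of total mass zero like $e^{-c\lambda j}$. Then the sum is of order $\|\pb Q-\pb\|/\lambda$, so we only have to examine one step started from $\theta\sim\pb$.

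Condition on $X$ and on the perturbed point $\theta+\epsilon$. The stochastic gradient is now a constant vector, while $\theta$ still has a smooth, explicit density. We can therefore expand in $\lambda$ and move every derivative onto this density, without ever differentiating the stochastic gradient. The first-order term cancels against the Langevin noise, and an error of order $\lambda^2$ remains.

\section{Theoretical Results}

We state the assumptions, compare the two Gibbs measures, and then bound the error of the algorithm. All proofs are in the appendix.

\subsection{Assumptions}\label{sec:assumptions}

The following are Assumptions 3.1--3.3 of \cite{Bruno} with two relaxations. We ask for two moments of $\theta_0$ instead of four, and we omit their bound on $r$ outside a compact set.

\begin{assumption}[Regularity]\label{as:reg}
We have $u\in C^4(\R^d)$, $\nabla u(\theta)=\E[\nabla_\theta U(\theta,X)]$ and $\E|\theta_0|^2<\infty$.
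\end{assumption}

\begin{assumption}[Lipschitzness]\label{as:lip}
For some $L_1,L_2>0$ and some $\varphi\ge1$ with $\E[(1+|X|)^4\varphi(X)^4]<\infty$, and for all $\theta,\theta',z,z'$,
\begin{align*}
|\nabla_\theta U(\theta,z)-\nabla_\theta U(\theta',z)|&\le L_1\varphi(z)|\theta-\theta'|,\\
|\nabla_\theta U(\theta,z)-\nabla_\theta U(\theta,z')|&\le L_2(\varphi(z)+\varphi(z'))(1+|\theta|)|z-z'|.
\end{align*}
\end{assumption}

\begin{assumption}[Dissipativity]\label{as:dis}
For all $\theta,z$, we have $\langle\nabla_\theta U(\theta,z),\theta\rangle\ge\langle\theta,\bar A(z)\theta\rangle-\hat b(z)$. Here $\bar A(z)$ is symmetric and positive semidefinite, $\E\bar A(X)$ has least eigenvalue $\bar a>0$, and $\E\hat b(X)=\bar b>0$.
\end{assumption}

We use the constants
\begin{gather*}
L:=L_1\E\varphi(X),\qquad \ell^2:=L_1^2\E[\varphi(X)^2],\qquad \Gamma:=\E|G(0)|^2,\qquad \bar\lambda:=\frac{\bar a}{16\ell^2},\\
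b:=\bar b+L\sigma^2d,\qquad m:=\frac{b+d/\beta}{\bar a},\qquad c:=\frac{\bar a}{33}\,e^{-\beta L(4m+2)}.
\end{gather*}
The letter $C$ denotes a constant depending only on $\eta,\bar a,\bar b,L_1,L_2,\varphi(0),|\nabla_\theta U(0,0)|$ and the moment in Assumption~\ref{as:lip}. The letter $\Pol$ denotes a polynomial factor $C(d+\beta+\beta^{-1})^C$. Both may change from line to line.

\subsection{Distance to the Target Gibbs Measure}

The fourth derivatives of $u$ matter only on a fixed ball. Set
\[
R^2:=\frac{10(\bar b+L+2)}{\bar a},\qquad \CR:=L+\sup_{0<\sigma<1}\ \sup_{|x|\le R}\frac{|r(x)|}{\sigma^4d^2}.
\]
This constant is finite (Lemma~\ref{lem:r}). In \cite{Bruno}, a constant $C_{\mathcal K}+C_{\vartriangle}$ is used as a bound for the same ratio on all of $\R^d$ and is absorbed into the $O(\cdot)$ notation. We treat $\CR$ in the same way when comparing orders.

\begin{proposition}\label{prop:gibbs}
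Under Assumptions \ref{as:reg}--\ref{as:dis}, with $C_0=C\sqrt{\CR}$,
\[
W_2(\pb,\ps)\le\underline D:=C_0\bigl(\beta^{-\frac\eta2}d+\beta^{-\frac{1+\eta}2}d\bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:gibbs}. The bound lies within the order $O(\beta^{-\eta/4}\sqrt d+\beta^{-\eta/2}d+\beta^{-(1+\eta)/2}d^2)$ stated in \cite{Bruno}.

\subsection{Non-asymptotic Error Bounds}\label{sec:bounds}

The next two propositions are the inputs to \eqref{eq:telescope}. They are proved in Appendices \ref{app:mix} and \ref{app:step}.

\begin{proposition}[Mixing]\label{prop:mix}
Under Assumptions \ref{as:reg}--\ref{as:dis}, let $0<\lambda\le\bar\lambda$ and $\lambda\Gamma\le\bar a/2$. Then every signed measure $\nu$ of total mass zero satisfies
\[
\|\nu Q^k\|\le C(1+m)\,c^{-1}e^{-c\lambda k}\,\|\nu\|,\qquad k\ge0 .
\]
\end{proposition}

\begin{proposition}[One step from equilibrium]\label{prop:step}
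Under Assumptions \ref{as:reg}--\ref{as:dis}, $\|\pb Q-\pb\|\le\Pol\lambda^2$ for $0<\lambda\le\bar\lambda$.
\end{proposition}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:reg}--\ref{as:dis}, there is $D=\Pol c^{-2}$ such that, for all $\beta>0$, $0<\lambda\le\bar\lambda$ and $k\ge0$,
\begin{equation}\label{eq:tv}
\|\Law(\theta_k)-\pb\|\le\mathcal E_k:=De^{-c\lambda k}\bigl(1+\E|\theta_0|^2\bigr)+D\lambda .
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
W_1(\Law(\theta_k),\ps)\le\mathcal E_k+\underline D,\qquad W_2(\Law(\theta_k),\ps)\le\sqrt{2\mathcal E_k}+\underline D .
\end{equation}
The constants satisfy
\begin{equation}\label{eq:order}
D+c^{-1}\le\exp\bigl(C(\beta+d+d\beta^{(1-\eta)/2}+\beta^{-\eta})\bigr).
\end{equation}
Given $\delta>0$, we have $W_1(\Law(\theta_k),\ps)\le\delta$ whenever
\[
\beta\ge\Bigl(\frac{6C_0d}{\delta}\Bigr)^{\frac2\eta}\vee\Bigl(\frac{6C_0d}{\delta}\Bigr)^{\frac2{1+\eta}},\qquad
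\lambda\le\bar\lambda\wedge\frac{\delta}{3D},\qquad
\lambda k\ge\frac1c\log\frac{3D(1+\E|\theta_0|^2)}{\delta}.
\]
\end{theorem}

\begin{remark}[Theorem~\ref{thm:main} contains Theorem 3.5 of \cite{Bruno}]\label{rem:source}
Appendix~\ref{app:compare} checks that the explicit constants $\lambda_{\max}$ and $\dot c$ of \cite{Bruno} satisfy $\lambda_{\max}\le\bar\lambda$ and $\dot c\le c$. Since $\bar a\lambda\le1$, the bound \eqref{eq:source} follows with $D_1=2D$, $D_2=1$ and $D_3=D/\sqrt{\bar a}$. By \eqref{eq:order}, $D_1$ and $D_3$ are $O(e^{C(\beta+d+d\beta^{(1-\eta)/2}+d^2\beta^{-\eta}+1)})$, as required there.

Two points of interpretation should be recorded. First, the closed formula for $\underline D$ in the appendix of \cite{Bruno} contains a term $\log(e^x+e^y)$ that tends to $\log2$ as $\beta\to\infty$. We prove the vanishing order asserted in their theorem, which their accuracy statement needs. Second, the threshold on $k$ must grow as $\lambda$ decreases. We state it in terms of $\lambda k$, as their proof does.
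\end{remark}

The norm in \eqref{eq:tv} controls functions of quadratic growth, so it also gives an optimization guarantee.

\begin{theorem}\label{thm:risk}
In the setting of Theorem~\ref{thm:main},
\[
\E[v(\theta_k)]-\inf v\le C(1+m)\,\mathcal E_k+\frac d{2\beta}\log\frac{10e\beta Lm}{d}+\frac{2\CR d^2}{\beta^{1+\eta}} .
\]
\end{theorem}

Since $\beta m/d\le C(\beta/d+\beta^{(1-\eta)/2}+1)$, this is the bound of Theorem~3.8 in \cite{Bruno}, with $\lambda$ in place of $\lambda^{1/4}$.

\section{Related Work and Discussions}

\textbf{Comparison with the Diffusion.} The algorithm, the coupling of $\sigma$ with $\beta$, the intermediate measure $\pb$ and the bound \eqref{eq:source} are due to \cite{Bruno}. Their analysis follows \cite{Chau,Zhang}, and a later treatment of zeroth-order dynamics \cite{BL} also uses an auxiliary process. Another route runs through relative entropy and a log-Sobolev inequality \cite{RRT,VW}. Naldi et al.\ \cite{Naldi} develop it for inexact gradients and pass to objective values through weighted total variation, as we do. That route requires a log-Sobolev inequality for dissipative potentials, which is a substantial result itself, as well as control of the initial entropy. From \cite{RRT} we borrow two elementary computations: integrating dissipativity along rays, and the maximum-entropy bound in Theorem~\ref{thm:risk}.

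\textbf{Ergodicity of the Discrete Chain.} Drift and minorization conditions for Euler schemes are classical \cite{MSH} and were applied to nonconvex optimization in \cite{Xu}. Versions that are uniform in the step size appear in \cite{BH,DEMS}. We claim no new method in Proposition~\ref{prop:mix}. Its first step is the shifted composition argument of \cite{AC} in dual form, a discrete counterpart of the coupling in \cite{ATW}. Its second step is a variant of the Bretagnolle--Huber inequality \cite{BrH}. Its third is the proof of Harris' theorem in \cite{HM}.

\textbf{Bias of Langevin Algorithms.} Identities such as \eqref{eq:telescope} are standard in the perturbation theory of Markov chains; see \cite{RS,DE} for related bounds. A bias of order $\lambda$ is already known for SGLD with additional smoothness and a warm start \cite{LW}, for strongly convex potentials \cite{PW}, and for a tamed nonconvex scheme \cite{ZC}. These works obtain first order even in $W_2$, under hypotheses that differ from ours. Our contribution is the conditioning argument in Proposition~\ref{prop:step}, which we have not seen used for this purpose, together with the localized proof of Proposition~\ref{prop:gibbs}.

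\section{Conclusion and Limitations}

The error bounds for fSGLD follow from the mixing of the chain and a Taylor expansion of one step at equilibrium. A single weighted total variation estimate covers the $W_1$, $W_2$ and excess risk guarantees.

\textbf{Limitations and Future Directions.} As in \cite{Bruno}, the constants are exponential in $\beta$ and $d$, and $\underline D$ depends on the fourth derivatives of $u$. The factor $\Pol$ in Proposition~\ref{prop:step} contains negative powers of $\sigma$. They are harmless when $\sigma=\beta^{-(1+\eta)/4}$, but the proof does not cover unperturbed SGLD. It would be useful to have an equally short argument for $\sigma=0$.

\appendix

\section{Appendix Roadmap}

\begin{itemize}
\item Appendix~\ref{app:basic} derives the moment bounds from the assumptions.
\item Appendix~\ref{app:proofs} proves the three propositions and the two theorems.
\item Appendix~\ref{app:compare} compares our constants with those of \cite{Bruno}. No proof in Appendix~\ref{app:proofs} depends on it.
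\end{itemize}

\section{Additional Results for Section~\ref{sec:assumptions}}\label{app:basic}

Taking expectations in the assumptions shows that $\nabla u$ is $L$-Lipschitz and $\langle\nabla u(x),x\rangle\ge\bar a|x|^2-\bar b$. Letting $|x|\to\infty$ gives $\bar a\le L\le\ell$. Thus $\lambda\le\bar\lambda$ implies $\bar a\lambda\le1/16$. Both $|g-u|$ and $|v-u|$ are at most $L\sigma^2d/2$, so
\begin{equation}\label{eq:crude}
|r|\le L\sigma^2d\le\bar am .
\end{equation}
The function $g$ is smooth, and $\nabla g=\E G$ is $L$-Lipschitz. It is also dissipative:
\begin{equation}\label{eq:dis}
\langle\nabla g(x),x\rangle=\E\langle\nabla u(x+\epsilon),x+\epsilon\rangle-\E\langle\nabla u(x+\epsilon)-\nabla u(x),\epsilon\rangle\ge\bar a|x|^2-b .
\end{equation}
With $N:=L_1\varphi(X)+|\nabla_\theta U(0,X)|$, Assumption~\ref{as:lip} gives
\begin{equation}\label{eq:growth}
|G(x)|\le N(1+|x|+|\epsilon|),\qquad\E N^4\le C .
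\end{equation}
In particular, $\Gamma$, $m$ and $\sigma^{\pm1}$ are all bounded by $\Pol$.

\begin{lemma}[Second moment of the chain]\label{lem:drift}
For $0<\lambda\le\bar\lambda$ and $k\ge0$,
\[
Q^k|\cdot|^2(x)\le e^{-15\bar a\lambda k/8}|x|^2+\tfrac{16}{15}(m+\lambda\Gamma/\bar a).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:dis}, $\E|G(x)|^2\le2\ell^2|x|^2+2\Gamma$ and $2\lambda\ell^2\le\bar a/8$ to obtain
\[
Q|\cdot|^2(x)=|x|^2-2\lambda\langle\nabla g(x),x\rangle+\lambda^2\E|G(x)|^2+\frac{2\lambda d}\beta
\le\bigl(1-\tfrac{15}8\bar a\lambda\bigr)|x|^2+2\lambda(\bar am+\lambda\Gamma).
\]
Now iterate.
\end{proof}

For $t\in[0,1]$, let $\rho_t$ be the probability measure proportional to $e^{-\beta g+t\beta r}$. Thus $\rho_0=\pb$ and $\rho_1=\ps$.

\begin{lemma}[Tails of the Gibbs measures]\label{lem:tail}
The measures $\rho_t$ are well defined, and for $s\ge0$,
\[
\rho_t(|x|^2>10m+s)\le e^{-\beta\bar as/4},\qquad\rho_t(|x|^2)\le10m,\qquad\rho_t(|x|^6)\le Cm^3 .
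\]
\end{lemma}

\begin{proof}
Integrating \eqref{eq:dis} along a ray gives
\begin{equation}\label{eq:ray}
g(x)-g(x/\sqrt2)\ge\int_{1/\sqrt2}^1\Bigl(\bar as|x|^2-\frac bs\Bigr)\rmd s=\frac{\bar a}4|x|^2-\frac b2\log2 .
\end{equation}
By \eqref{eq:dis}, $g$ increases along rays outside a ball, so it attains its minimum. Then \eqref{eq:ray} and \eqref{eq:crude} show that the $\rho_t$ are well defined. Using \eqref{eq:ray} and rescaling the integration variable by $\sqrt2$, we find
\[
\pb(e^{\beta\bar a|x|^2/4})\le2^{(\beta b+d)/2}\le e^{\beta\bar am/2}.
\]
By \eqref{eq:crude}, $\rmd\rho_t/\rmd\pb\le e^{2\beta\bar am}$. Hence $\rho_t(e^{\beta\bar a(|x|^2-10m)/4})\le1$. Markov's and Jensen's inequalities give the first two claims. The third follows by integrating the tail, because $1/(\beta\bar a)\le m$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:gibbs}}\label{app:gibbs}

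We will use the implication
\begin{equation}\label{eq:small}
\sigma^2d<1\quad\Longrightarrow\quad\beta>1,\quad\beta^{-1}\le\sigma^2,\quad\bar am\le\bar b+L+1 .
\end{equation}

\begin{lemma}\label{lem:r}
We have $\CR<\infty$, and $\rho_t(r^2)^{1/2}\le\CR\sigma^4d^2$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $T_x$ be the cubic Taylor polynomial of $h\mapsto u(x+h)$ at $0$. Then $r(x)=\E[u(x+\epsilon)-T_x(\epsilon)]$. The ratio $|u(x+h)-T_x(h)|/|h|^4$ is bounded over $|x|\le R$ and $h\neq0$. For $|h|\le1$ this is Taylor's theorem, and for $|h|>1$ it holds because $u$ grows at most quadratically. Since $\E|\epsilon|^4\le3\sigma^4d^2$, we get $\CR<\infty$.

If $\sigma^2d\ge1$, the second claim follows from \eqref{eq:crude}. Otherwise \eqref{eq:small} gives $R^2\ge10m+10/\bar a$, and Lemma~\ref{lem:tail} yields
\[
\rho_t(|x|>R)\le e^{-5\beta/2}\le\beta^{-2}\le\sigma^4 .
\]
Use the definition of $\CR$ inside the ball and \eqref{eq:crude} outside it. This gives $\rho_t(r^2)^{1/2}\le(\CR-L)\sigma^4d^2+L\sigma^4d$.
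\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
For $|f|\le w$, we have $\frac{\rmd}{\rmd t}\rho_t(f)=\beta\operatorname{Cov}_{\rho_t}(f,r)$. The Cauchy--Schwarz inequality and Lemmas \ref{lem:tail} and \ref{lem:r} therefore give
\[
\|\pb-\ps\|\le\beta\sup_t\rho_t(w^2)^{1/2}\rho_t(r^2)^{1/2}\le C\,\CR(1+m)\beta^{-\eta}d^2 .
\]
If $\beta^{-\eta}d^2<1$, then $\sigma^2d<1$. Hence $m\le C$ by \eqref{eq:small}, and \eqref{eq:W} proves the claim. Otherwise, since $\beta^{-1}\le\sigma^2\vee\sigma^4$,
\[
W_2(\pb,\ps)\le2\sqrt{10m}\le C(1+\sigma^2d)\le C(\beta^{-\eta/2}d+\sigma^2d).
\]
This suffices because $\CR\ge\bar a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

\emph{Step 1: changing the starting point.} Put $\Lambda:=\E(1+\lambda L_1\varphi(X))^2=1+2\lambda L+\lambda^2\ell^2$. We claim that, for bounded measurable $f$ and $n\ge1$,
\begin{equation}\label{eq:harnack}
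Q^nf(x)\le\log Q^n(e^f)(y)+K_n|x-y|^2,\qquad\frac1{K_n}:=\frac{4\lambda}\beta\sum_{j=1}^n\Lambda^{-j}.
\end{equation}
For bounded $\psi$ and $h\in\R^d$, a change of variables and Jensen's inequality give
\begin{equation}\label{eq:shift}
\log\E e^{\psi(\xi)}=\log\E e^{\psi(\xi+h)-\langle h,\xi\rangle-|h|^2/2}\ge\E\psi(\xi+h)-|h|^2/2 .
\end{equation}
Let $x'=x-\lambda G(x)$ and $y'=y-\lambda G(y)$, with the same $(\epsilon,X)$ in both. Then $\E|x'-y'|^2\le\Lambda|x-y|^2$. Write $s=\sqrt{2\lambda/\beta}$, $\psi=\log Q^{n-1}(e^f)$ and $z=y'+t(x'-y')$, where $t\in[0,1]$. If \eqref{eq:harnack} holds for $n-1$, then
\begin{align*}
Q^nf(x)=\E[Q^{n-1}f(x'+s\xi)]
&\le\E\psi(z+s\xi)+K_{n-1}(1-t)^2\,\E|x'-y'|^2\\
&\le\log\E e^{\psi(y'+s\xi)}+\Bigl(\frac\beta{4\lambda}t^2+K_{n-1}(1-t)^2\Bigr)\Lambda|x-y|^2 .
\end{align*}
The second line uses \eqref{eq:shift} conditionally on $(\epsilon,X)$, with $h=t(x'-y')/s$, and then Jensen's inequality. The logarithm equals $\log Q^n(e^f)(y)$. The minimum of the bracket over $t$ is $(4\lambda/\beta+1/K_{n-1})^{-1}=K_n/\Lambda$. For $n=1$, the same computation with $t=1$ needs no induction hypothesis. This proves \eqref{eq:harnack}.

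\medskip\noindent\emph{Step 2: overlap.} From now on,
\[
n:=\Bigl\lceil\frac1{\bar a\lambda}\Bigr\rceil,\qquad M:=\tfrac{16}{15}\bigl(m+\tfrac12\bigr),\qquad\alpha:=\tfrac13e^{-\beta L(4m+2)}=\frac{11c}{\bar a}.
\]
Since $\bar a\lambda\le1/16$, we have $\Lambda^n\ge(1+2\bar a\lambda)^{1/(\bar a\lambda)}\ge(9/8)^{16}>6$. Also $\Lambda-1\le\frac{33}{16}\lambda L$. Hence
\[
K_n=\frac{\beta(\Lambda-1)}{4\lambda(1-\Lambda^{-n})}\le\frac58\beta L .
\]
Write $\mu_x=Q^n(x,\cdot)$, and let $\omega$ be the total mass of $\mu_x\wedge\mu_y$. Both measures have positive densities, so $\omega>0$. Let $A$ be the set where the density of $\mu_x$ is the larger one. Then $\omega=\mu_x(A^c)+\mu_y(A)$. Taking $f=\log(1/\omega)\mathbf 1_A$ in \eqref{eq:harnack} gives
\[
(1-\omega)\log(1/\omega)\le\log2+K_n|x-y|^2 .
\]
Since $\omega\log(1/\omega)\le1/e<\log(3/2)$, we get $\omega\ge\frac13e^{-K_n|x-y|^2}$. As $\frac58\beta L\cdot6M=\beta L(4m+2)$, it follows that
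\begin{equation}\label{eq:overlap}
|x|^2+|y|^2\le3M\quad\Longrightarrow\quad\omega\ge\alpha .
\end{equation}

\medskip\noindent\emph{Step 3: contraction.} Let $\gamma=\alpha/(2M)<1$, $V(x)=1+\gamma|x|^2$ and $S=\gamma(|x|^2+|y|^2)$. Because $\lambda\Gamma\le\bar a/2$ and $e^{-15/8}<1/6$, Lemma~\ref{lem:drift} gives $\mu_x(V)\le1+\gamma|x|^2/6+\alpha/2$. From $|\mu_x-\mu_y|=\mu_x+\mu_y-2\,\mu_x\wedge\mu_y$ we obtain
\[
\|\mu_x-\mu_y\|_V\le2+S/6+\alpha-2\omega .
\]
If $S\le3\alpha/2$, then \eqref{eq:overlap} applies, and the right side is at most $2-\alpha+S/6\le(1-\alpha/2)(2+S)$. If $S>3\alpha/2$, the right side is at most $2+S-S/6$, and $S\ge\frac{3\alpha}5(2+S)$ because $\alpha\le1/3$. In both cases,
\begin{equation}\label{eq:pair}
\|\mu_x-\mu_y\|_V\le(1-\alpha/10)\bigl(V(x)+V(y)\bigr).
\end{equation}
Let $\nu=\nu^+-\nu^-\neq0$ have total mass zero. Integrating \eqref{eq:pair} against $\nu^+(\rmd x)\nu^-(\rmd y)/\nu^+(\R^d)$ gives $\|\nu Q^n\|_V\le(1-\alpha/10)\|\nu\|_V$. Lemma~\ref{lem:drift} also gives $Q^jV\le V+\alpha/2\le\frac76V$ for every $j$. Therefore
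\[
\|\nu Q^k\|_V\le\tfrac76e^{-\frac\alpha{10}\lfloor k/n\rfloor}\|\nu\|_V\le2e^{-c\lambda k}\|\nu\|_V ,
\]
where we used $10n\le11/(\bar a\lambda)$. Finally, $\gamma w\le V\le w$ and $2/\gamma\le C(1+m)/c$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

It suffices to bound $|\pb(Qf)-\pb(f)|$ for $f\in C_c^\infty(\R^d)$ with $|f|\le w$. Put $\tau=\lambda/\beta$ and $f_s(x)=\E f(x+\sqrt{2s}\,\xi)$. These are Schwartz functions, and for $0\le s\le\tau$,
\[
\partial_sf_s=\Delta f_s,\qquad|f_s|\le w+2sd\le\Pol w .
\]
Let $p$ be the density of $\pb$. Let $\theta\sim\pb$ be independent of $(\epsilon,X)$, and write $G=G(\theta)$. Then $\pb(Qf)=\E f_\tau(\theta-\lambda G)$.

Expand $f_\tau$ about $\theta$. Since $\nabla p=-\beta p\nabla g$, the linear term is
\[
-\lambda\,\pb(\langle\nabla f_\tau,\nabla g\rangle)=-\tau\,\pb(\Delta f_\tau).
\]
Moreover, $\partial_s(f_s-s\Delta f_s)=-s\Delta^2f_s$. Taylor's formula therefore gives the identity
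\begin{equation}\label{eq:identity}
\pb(Qf)-\pb(f)=-\int_0^\tau s\,\pb(\Delta^2f_s)\,\rmd s+\int_0^\lambda(\lambda-t)\,\E\langle G,\nabla^2f_\tau(\theta-tG)G\rangle\,\rmd t .
\end{equation}
It remains to bound the two averages on the right by $\Pol$.

\medskip\noindent\emph{The first average.} By \eqref{eq:growth}, $|\nabla g(x)|\le\Pol(1+|x|)$. For $j=0,1,2$, every partial derivative of $g$ of order $2+j$ is bounded by $2L\sigma^{-j}$: put two derivatives on $u$ and $j$ on the Gaussian density. The function $\Delta^2p/p$ is a sum of $15d^2$ terms, each a product of at most four partial derivatives of $-\beta g$ of orders one to four. Thus $|\Delta^2p|\le\Pol w^2p$. Integration by parts and Lemma~\ref{lem:tail} give
\[
|\pb(\Delta^2f_s)|=\Bigl|\int f_s\,\Delta^2p\,\rmd x\Bigr|\le\Pol\,\pb(w^3)\le\Pol .
\]

\medskip\noindent\emph{The second average.} Condition on $X$ and $Y:=\theta+\epsilon$. Then $G=\nabla_\theta U(Y,X)$ is constant, and $\theta$ has density proportional to $e^{-\Phi}$, where
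\[
\Phi(x)=\beta g(x)+\frac{|Y-x|^2}{2\sigma^2}.
\]
Integrate by parts twice in the direction $G$, and then remove the conditioning:
\[
\E\langle G,\nabla^2f_\tau(\theta-tG)G\rangle=\E\Bigl[f_\tau(\theta-tG)\bigl(\langle G,\nabla\Phi(\theta)\rangle^2-\langle G,\nabla^2\Phi(\theta)G\rangle\bigr)\Bigr].
\]
Put $Z=1+|\theta|+|\epsilon|$. The operator norm of $\nabla^2\Phi$ is at most $\beta L+\sigma^{-2}$. For $t\le\bar\lambda$, \eqref{eq:growth} gives
\[
|G|\le NZ,\qquad|\nabla\Phi(\theta)|=|\beta\nabla g(\theta)-\sigma^{-2}\epsilon|\le\Pol Z,\qquad|f_\tau(\theta-tG)|\le\Pol(1+N^2)Z^2 .
\]
Since $N$ and $Z$ are independent, the average is at most $\Pol\,\E[N^2+N^4]\,\E[Z^6]$ in absolute value. This is bounded by $\Pol$, by \eqref{eq:growth} and Lemma~\ref{lem:tail}.

Substituting both bounds into \eqref{eq:identity} gives $\Pol(\tau^2+\lambda^2)\le\Pol\lambda^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

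Suppose first that $\lambda\Gamma\le\bar a/2$. Apply Propositions \ref{prop:mix} and \ref{prop:step} to \eqref{eq:telescope}. Since $\sum_{j\ge0}e^{-c\lambda j}\le2/(c\lambda)$,
\[
\|\Law(\theta_k)-\pb\|\le\frac{C(1+m)}c\Bigl(e^{-c\lambda k}\bigl(2+\E|\theta_0|^2+10m\bigr)+\frac{\Pol\lambda}c\Bigr).
\]
If instead $\lambda\Gamma>\bar a/2$, then $1\le\Pol\lambda$, and Lemmas \ref{lem:drift} and \ref{lem:tail} already give
\[
\|\Law(\theta_k)-\pb\|\le2+\E|\theta_k|^2+10m\le e^{-c\lambda k}\E|\theta_0|^2+\Pol\lambda .
\]
As $c\le\bar a$, both cases yield \eqref{eq:tv} with $D=\Pol c^{-2}$. The bounds \eqref{eq:main} follow from \eqref{eq:W}, Proposition~\ref{prop:gibbs} and $W_1\le W_2$. For \eqref{eq:order}, note that
\[
\beta\bar am=\beta\bar b+Ld\beta^{(1-\eta)/2}+d,\qquad\log\Pol\le C(\beta+d+\beta^{-\eta}).
\]
The conditions on $\beta$, $\lambda$ and $k$ make each of the three terms of $\mathcal E_k+\underline D$ at most $\delta/3$. \qed

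\subsection{Proof of Theorem~\ref{thm:risk}}

By dissipativity, $u$ has a minimizer $x^*$ with $|x^*|^2\le\bar b/\bar a$. Hence
\[
0\le v(x)-\inf v\le\tfrac L2|x-x^*|^2+L\sigma^2d\le C(1+m)w(x).
\]
By \eqref{eq:tv} and Lemma~\ref{lem:r},
\[
\E[v(\theta_k)]\le C(1+m)\mathcal E_k+\pb(g)+\CR\sigma^4d^2 .
\]
Next, $v(x)\ge\inf g-\CR\sigma^4d^2$ for every $x$. If $\sigma^2d\ge1$ or $|x|\le R$, this follows from \eqref{eq:crude} or the definition of $\CR$. In the remaining case $|r|\le L$, while \eqref{eq:ray} gives $g(x)\ge\inf g+\bar aR^2/4-b/2\ge\inf g+L$.

Finally, with $p$ the density of $\pb$,
\[
\beta\bigl(\pb(g)-\inf g\bigr)=-\pb(\log p)-\log\int e^{-\beta(g-\inf g)}\rmd x\le\frac d2\log\frac{20\pi em}d-\frac d2\log\frac{2\pi}{\beta L}.
\]
The first term is bounded using $\pb(|x|^2)\le10m$ and the fact that Gaussians maximize entropy for a given second moment. The second is bounded using $g(x)-\inf g\le\frac L2|x-x_g|^2$, where $x_g$ minimizes $g$. Combining the three estimates proves the theorem. \qed

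\section{Comparison of Constants}\label{app:compare}

We verify the two inequalities used in Remark~\ref{rem:source}. The constants of \cite{Bruno} depend on a parameter $\zeta\in(0,\bar a/\ell^2)$ through the dissipativity constants of their Remark~C.2, which we denote by $a$ and $b'$. These satisfy
\[
a=\bar a-\zeta\ell^2\le\bar a,\qquad b'\ge\bar b+\bigl((2\zeta)^{-1}+2\zeta\ell^2\bigr)\sigma^2d\ge b .
\]
Their maximal step size obeys
\[
\lambda_{\max}\le\frac{a}{16(1+L_1)^2\bigl(\E(1+\varphi(X))^4\bigr)^{1/2}}\le\bar\lambda .
\]

For the rate, put $m'=(b'+d/\beta)/a\ge m$, $\kappa=\beta L$ and
\[
F(s)=\exp\Bigl(\bigl(s\sqrt{\kappa/8}+\sqrt{8/\kappa}\bigr)^2\Bigr)\ge e^{\kappa s^2/8+2s}.
\]
Lemma~D.9 of \cite{Bruno} defines $2\dot c$ as a minimum of three terms, in which $v_2(\bar M_2)=\frac43(1+m')$. The square in its integrand belongs inside the exponential, as in \cite{Zhang}. Keep the first and third terms and drop factors smaller than one. For every admissible choice of the free parameter in that lemma, this gives
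\[
\dot c\le\min\Bigl\{\frac{\sqrt\kappa}{F(s_1)},\ \frac{aL}{\sqrt\kappa\int_0^{s_2}F(s)\,\rmd s}\Bigr\},\qquad s_1^2=(1+m')(4+2a)-1,\quad s_2^2=32m'+28 .
\]
Let $s_0=\sqrt{32m'+24}>4$. If $a\ge14$, then $s_1\ge s_0$, and we use the first term. If $a<14$, we use the second, together with
\[
L\le a\kappa m'\le\kappa s_0^2,\qquad\int_0^{s_2}F(s)\,\rmd s\ge(s_2-s_0)F(s_0)\ge F(s_0)/s_0 .
\]
In either case,
\[
\dot c\le\frac{as_0^3\sqrt\kappa}{F(s_0)}\le a\,s_0^3e^{-2s_0}\,\sqrt\kappa e^{-\kappa}\,e^{-\kappa(4m'+2)}\le\frac{\bar a}{33}e^{-\kappa(4m+2)}=c,
\]
because $\sqrt\kappa e^{-\kappa}\le1$ and $s^3e^{-2s}\le64e^{-8}<1/33$ for $s\ge4$.

\end{document}
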